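\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bea}{\begin{eqnarray}}
\newcommand{\eea}{\end{eqnarray}}
\newcommand{\nn}{\nonumber}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cX}{{\cal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pf}{\mathop{\mathrm{Pf}}}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Exact Radial Eigenvalue Distributions and the Error of the Wigner Surmise\\
for Non-Hermitian Chiral Random Matrices with $\beta=2,4$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the joint law of all eigenvalue moduli in the Gaussian non-Hermitian chiral ensembles with $\beta=2$ and $4$, for every size $N$, topological index $\nu$ and non-Hermiticity $0<\mu\leq1$. Although the weight is not rotation invariant for $\mu<1$, the moduli are independent given an auxiliary discrete Coulomb gas. In the quenched case this yields the radial distribution of each individual Dirac eigenvalue in the microscopic limit, at any intermediate non-Hermiticity $\alpha$, from a determinant with an explicit truncation error. We then bound the error of the Wigner surmise. In the quenched case with fixed $\nu$ and $p$, the joint law of the $p$ smallest rescaled complex eigenvalues at size $N$ is within $C/N^2$ in total variation of the large-$N$ law at $\alpha^2=(N+\frac{\nu+1}{2}-\frac1\beta)\ln\frac{1+\mu^2}{1-\mu^2}$. The constant $C$, which we do not compute, is independent of $\mu$, and the exponent in this bound is optimal.
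\end{abstract}

\maketitle

1. {\it Motivation.}
Distributions of individual Dirac eigenvalues are among the sharpest predictions that chiral Random Matrix Theory (RMT) offers to Lattice Gauge Theory. For real eigenvalues they are well understood \cite{DN}. A quark chemical potential moves the eigenvalues into the complex plane \cite{Steph}, and the two-matrix models of \cite{James,A05} then provide all density correlations in the unitary ($\beta=2$) and symplectic ($\beta=4$) classes. Individual eigenvalues are harder. Closed formulae exist at maximal non-Hermiticity $\mu=1$ \cite{APS}, where the weight is rotation invariant. In the intermediate regime, which is the one relevant to QCD, one has a Fredholm expansion in multiple integrals over the plane, truncated in practice after a few terms \cite{AD,ABSW}.

Akemann, Bittner, Phillips and Shifrin \cite{ABPS} proposed to replace the large-$N$ limit by $N=2$, in the spirit of Wigner's surmise. They found close agreement with the known results at $\mu=0$ and $\mu=1$, and applied the surmise to two-colour lattice data at intermediate $\mu$. This leaves two questions. What is the exact distribution between the two ends? And does a finite matrix approximate it uniformly in $\mu$? For real eigenvalues a shift of $N$ gives convergence at the rate $N^{-2}$ \cite{Born,FT}, see \cite{FRS} for the present state of such expansions. We know of no corresponding result at intermediate non-Hermiticity. A uniform bound has to cover at once the regimes in which $N\mu^2$ is small, of order one and large.

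We answer both questions for $\beta=2$ and $4$. Theorem 1 extends Kostlan's independence of the moduli \cite{Kostlan,Rider} to all $\mu$, and to non-zero quark masses. Theorem 2 gives the resulting quenched large-$N$ distributions. Theorem 3 bounds the error of the quenched size-$N$ surmise, including its angular dependence, by $C/N^2$ for fixed $\nu$ and all $\mu$. This requires a different identification of the chemical potential from the one in \cite{ABPS}. We also find that the extra symmetry inferred there for $\alpha>2$ is not exact at any finite $\alpha$.

\medskip
2. {\it Chiral ensembles with complex eigenvalues.}
Throughout $\beta\in\{2,4\}$, $\nu\geq0$ is a fixed integer, $0<\mu\leq1$, and
\be
\theta\equiv\beta/2,\qquad \ka\equiv\theta\nu,\qquad d\equiv\ka+\theta-1,\qquad L\equiv\theta N,\qquad
\tau\equiv\frac{1-\mu^2}{1+\mu^2}\ .
\ee
We pass from the Dirac eigenvalues $\pm z_j$, normalised as in \cite{ABPS}, to $w_j=(1+\mu^2)z_j^2/(4\mu^2)$. For $\beta=4$ these come in conjugate pairs, and we keep the member with $\im w_j>0$. The joint density of $w_1,\ldots,w_N$ is proportional to \cite{James,A05}
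\be
{\cal J}_\beta(w)\prod_{j=1}^N\omega(w_j)|g(w_j)|^2,\qquad
\omega(w)\equiv\frac2\pi|w|^\ka K_\ka(2|w|),\qquad
g(w)\equiv\e^{\tau w}\prod_{f=1}^{N_f}(w+m_f)=\sum_{k\geq0}g_kw^k,
\label{jpdf}
\ee
with ${\cal J}_2=\prod_{i<j}|w_i-w_j|^2$ and ${\cal J}_4=\prod_{i<j}|w_i-w_j|^2|w_i-\bar w_j|^2\prod_j|w_j-\bar w_j|^2$. The $m_f\geq0$ are rescaled squared quark masses. For $\beta=2$ they describe the phase quenched theory. We call the ensemble {\it quenched} if $N_f=0$. Eigenvalues are always ordered by modulus.

The monomials $\phi_k=w^k/\sqrt{h_k}$, with $h_k\equiv k!(k+\ka)!$, are orthonormal for $\omega\,d^2w$ on $\mathbb{C}$. We write $\langle\cdot,\cdot\rangle$ for this scalar product and identify an entire function with its coefficients in this basis. Let $r_0,r_1,\ldots$ be independent, $r_k$ being the modulus of a point with density $|\phi_k|^2\omega$. Its Mellin transform shows that $r_k^2$ is a product of two independent gamma variables with shapes $k+1$ and $k+\ka+1$. Its distribution function is
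\be
q_k(R)\equiv\frac4{h_k}\int_0^Rdr\,r^{2k+\ka+1}K_\ka(2r)\ \leq\ \frac{\ka!\,R^{2k}}{h_k}\ .
\label{qk}
\ee
The product formulae of \cite{APS} express that at $\mu=1$ the quenched moduli are distributed as $\{r_{\theta i-1}\}_{i=1}^N$.

\medskip
3. {\it Moduli at arbitrary non-Hermiticity.}
For $\mu<1$ the indices $\theta i-1$ become random. Consider integer sequences $k=(k_1,\ldots,k_N)$ with $k_1\geq\theta-1$ and $k_{i+1}\geq k_i+\theta$. Let $S(k)$ be the set of all $k_i$ for $\beta=2$, and of all $k_i-1$ and $k_i$ for $\beta=4$. Define the Toeplitz minor $T(k)\equiv\det[g_{l-j}]$, with $l\in S(k)$ in increasing order, $j=0,\ldots,L-1$, and $g_l=0$ for $l<0$.

\medskip
\noindent{\bf Theorem 1.} {\it Let $\beta=2$ or $4$. For all $N$, $\nu$, $0<\mu\leq1$ and $m_f\geq0$, the unordered moduli $\{|w_j|\}$ of Eq.~(\ref{jpdf}) have the same law as $\{r_{k_1},\ldots,r_{k_N}\}$, where $k$ is independent of $r_0,r_1,\ldots$ and
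\be
{\rm Prob}(k)\ \propto\ T(k)^{2/\theta}\prod_{i=1}^Nh_{k_i}\ \geq0 .
\label{gas}
\ee
In the quenched case with $\mu<1$ this reads
\be
{\rm Prob}(k)\ \propto\ \prod_{i<j}(k_j-k_i)^2\big[(k_j-k_i)^2-1\big]^{\theta-1}\
\prod_{i=1}^N\tau^{2k_i}\frac{(k_i+\ka)!}{(k_i+1-\theta)!}\ .
\label{meixner}
\ee
The vector of ordered quenched moduli $|w_j|$ is stochastically decreasing in $\mu$.}
\medskip

Eq.~(\ref{meixner}) is the Meixner ensemble \cite{Joh} for $\beta=2$, and its symplectic version \cite{BS} for $\beta=4$. The selection of paired indices below is the one familiar from Schur function averages in the symplectic Ginibre ensemble \cite{FR}.

\medskip
\noindent{\it Proof.}
Let the columns of the $\infty\times L$ matrix $\Psi$ be the functions $g(w)w^j$, $j<L$. Their coefficients are real and decay geometrically because $\tau<1$, so all sums below converge absolutely. For a bounded function $f$ of $|w|$, the integration formulae of Andr\'eief and de Bruijn \cite{Mehta} give
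\be
\E\prod_jf(|w_j|)\propto
\left\{\begin{array}{ll}\det(\Psi^TB\Psi),&\beta=2,\\ \Pf(\Psi^TB\Psi),&\beta=4,\end{array}\right.
\qquad
B_{kl}\equiv\int_{\mathbb{C}}d^2w\,\omega f\,(w-\bar w)^{\theta-1}\,\overline{\phi_k}\phi_l ,
\ee
with constants independent of $f$. Put $f_k=\E f(r_k)$ and $b_k\equiv\sqrt{k(k+\ka)}$, so that $w\phi_{k-1}=b_k\phi_k$. After the angular integration, $B={\rm diag}(f_k)$ for $\beta=2$. For $\beta=4$ the only non-zero entries are $B_{k,k-1}=-B_{k-1,k}=b_kf_k$.

We expand over sets $S$ of $L$ rows. The Cauchy--Binet formula gives $\sum_S(\det\Psi_S)^2\prod_{k\in S}f_k$ for $\beta=2$. For $\beta=4$ the minor summation formula \cite{IW} gives $\Pf(\Psi^TB\Psi)=\sum_S\det\Psi_S\Pf B_S$, where $B_S$ is the principal submatrix. Here $\Pf B_S$ vanishes unless $S=S(k)$ for some $k$, and it then equals $(-1)^N\prod_ib_{k_i}f_{k_i}$. Now $\det\Psi_{S(k)}=T(k)\prod_{l\in S(k)}\sqrt{h_l}$ and $b_k\sqrt{h_kh_{k-1}}=h_k$. In both classes we therefore obtain
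\be
\E\prod_jf(|w_j|)\ \propto\ \sum_kT(k)^{2/\theta}\prod_ih_{k_i}f_{k_i}\ .
\ee
The Toeplitz matrix of $g$ is a limit of products of bidiagonal matrices with non-negative entries, so $T(k)\geq0$. Setting $f=1$ fixes the constant. These averages determine the law of the moduli, which proves Eq.~(\ref{gas}).

For $g=\e^{\tau w}$ column operations give $T(k)\propto\Delta(S(k))\prod_{l\in S(k)}\tau^l/l!$, with $\Delta$ the Vandermonde determinant. This is Eq.~(\ref{meixner}). The allowed $k$ form a sublattice of $\mathbb{Z}^N$, and each pair factor is log-concave in $k_j-k_i$. The weight is thus log-supermodular, and raising $\tau$ multiplies it by an increasing function. By Holley's theorem \cite{Holley}, applied with a cutoff on $k_N$ that is then removed, $k$ increases stochastically with $\tau$. Finally $r_k$ increases stochastically with $k$.
\eop

Let $J$ be the antisymmetric tridiagonal matrix with $J_{k,k-1}=b_k$, and define
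\be
\cK\equiv\Psi(\Psi^T\Psi)^{-1}\Psi^T\quad(\beta=2),\qquad
\cK\equiv\Psi(\Psi^TJ\Psi)^{-1}\Psi^T\quad(\beta=4).
\label{Kdef}
\ee
This depends only on the span of the columns of $\Psi$. Given numbers $q_k$, let $Q={\rm diag}(q_k)$ for $\beta=2$, and let $Q$ be antisymmetric and tridiagonal with $Q_{k,k-1}=b_kq_k$ for $\beta=4$. The expansion in the proof holds for any bounded numbers $f_k$. Taking $f_k=1-q_k$ for $k\leq m$ and $f_k=1$ otherwise, we get
\be
\Big(\E\prod_{i:\,k_i\leq m}(1-q_{k_i})\Big)^\theta=\det\big(1-\cK^{[m]}Q^{[m]}\big),
\label{gen}
\ee
where $[m]$ restricts a matrix to the indices $0,\ldots,m$. The function $\cK(w,w')\equiv\sum_{j,k}\cK_{jk}\phi_j(w)\phi_k(w')$ is the usual kernel. In terms of it the $l$-point densities are \cite{James,A05,Kanz}
\be
\rho_l=\prod_{a=1}^l\omega(w_a)\,\det[\cK(w_a,\bar w_b)]\quad(\beta=2),\qquad
\rho_l=\prod_{a=1}^l\omega(w_a)(w_a-\bar w_a)\,\Pf[\cK(x_a,x_b)]\quad(\beta=4),
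\label{rho}
\ee
with $(x_1,\ldots,x_{2l})=(w_1,\bar w_1,\ldots,w_l,\bar w_l)$.

\medskip
4. {\it Large-$N$ limit and surmise.}
From now on the ensemble is quenched. Let $\ell_k(x)\equiv\sqrt{k!/(k+\ka)!}\,x^{\ka/2}\e^{-x/2}L_k^{(\ka)}(x)$ be the Laguerre functions.

\medskip
\noindent{\bf Theorem 2.} {\it Let $\beta=2$ or $4$, $N_f=0$, and let $N\to\infty$ at fixed $\nu$ with $2N\mu^2\to\alpha^2\in(0,\infty)$. The $w_j$ converge, in total variation on every bounded set, to a point process $\cX_\alpha$. Its moduli have the law of $\{r_k:k\in{\cal S}\}$, where the independent random set ${\cal S}$ is determined by Eq.~(\ref{gen}) with $c=\beta\alpha^2$ and
\be
\cK_{jk}=\int_0^cdx\,\ell_j(x)\ell_k(x)\quad(\beta=2),\qquad
\cK_{jk}=\frac14\int_0^c\!\!\int_0^c\frac{dx\,dy}{\sqrt{xy}}\,{\rm sgn}(x-y)\,\ell_j(x)\ell_k(y)\quad(\beta=4).
\label{Klim}
\ee
If $E_p(R)$ is the probability of exactly $p$ points in $|w|\leq R$, and $Q$ is built from Eq.~(\ref{qk}), then for $0\leq\xi\leq1$ and all $m$
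\be
0\ \leq\ \det\big(1-\xi\cK^{[m]}Q^{[m]}\big)^{1/\theta}-\sum_{p\geq0}(1-\xi)^pE_p(R)\ \leq\ \sum_{k>m}q_k(R).
\label{exact}
\ee
For no finite $\alpha$ is the density of the smallest point invariant under $w\to-\bar w$.}
\medskip

The limiting density correlations are those of \cite{James,A05}. What Theorem 2 adds is the law of the moduli. The case $\xi=1$ of Eq.~(\ref{exact}) is the gap probability, and the modulus of the $p$th point exceeds $R$ with probability $\sum_{j<p}E_j(R)$. The radius enters only through $Q$ and the chemical potential only through $\cK$, and the error decays factorially in $m$. For $\beta=2$ the set ${\cal S}$ is the discrete Laguerre ensemble of \cite{BO}. As an example, the first entries at $\nu=0$ are
\bea
\beta=2:&&\cK_{00}=1-\e^{-c},\qquad\cK_{01}=c\,\e^{-c},\qquad\cK_{11}=1-(1+c^2)\e^{-c},\nn\\
\beta=4:&&\cK_{01}=1-\e^{-c}-\sqrt{\pi c/2}\ \e^{-c/2}\,{\rm erf}\sqrt{c/2}\ .
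\eea

We denote by $\cX_\infty$ the large-$N$ limit at $\mu=1$. To each finite ensemble we assign the parameters
\be
n\equiv L+\frac d2\ ,\qquad c\equiv2n\ln\frac1\tau\ ,\qquad
\alpha^2\equiv\frac c\beta=\Big(N+\frac d\beta\Big)\ln\frac{1+\mu^2}{1-\mu^2}\ \in(0,\infty].
\label{dict}
\ee

\noindent{\bf Theorem 3.} {\it Let $\beta=2$ or $4$, $N_f=0$, and fix $\nu$ and $p\geq1$. There is a constant $C=C(\beta,\nu,p)$ with the following property. For all $N\geq p$ and all $0<\mu\leq1$, the joint law of the $p$ smallest $w_j\in\mathbb{C}$ differs in total variation by at most $C/N^2$ from that of the $p$ smallest points of $\cX_\alpha$, with $\alpha$ given by Eq.~(\ref{dict}). If this $\alpha$ is held fixed at a sufficiently small positive value as $N\to\infty$, the distance is of exact order $N^{-2}$.}
\medskip

No scale is fitted here. The shift by $d/\beta$ is the one found for real eigenvalues in \cite{FT}. In \cite{ABPS} the relation $\alpha^2=2N\mu^2$ was used at $N=2$. This reaches only $\alpha\leq2$, which led to the conclusion that the symmetry of $\mu=1$ must set in beyond that value. With Eq.~(\ref{dict}) every size $N$ covers the whole range of $\alpha$. Note also that for $\beta=2$, $\nu=0$ a shift of all $k_i$ in Eq.~(\ref{meixner}) gives ${\rm Prob}(k_1\geq m)=\e^{-cm}$. In this case the surmise is exact for the lowest index, at every $N$ and $\mu$.

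To prove the two theorems we continue the kernel, at fixed $c$, to an even analytic function of $\eps=1/n$. This gives the rate $\eps^2$ in a disc, with a constant that grows with the disc. At integer $N$, Theorem 1 shows that a large disc is very unlikely to be almost empty. Interpolation in $\eps$ then removes the growth of the constant.

\medskip
5. {\it The kernel as a function of $1/n$.}
We use the action of $SU(1,1)$ on entire functions with weight $\omega$ \cite{BG}; compare \cite{Ok} for its role in random partitions. As a differential operator, $J=w-w\partial_w^2-(\ka+1)\partial_w$. For real $t$ and $|v|<1$ define $\psi^t_j$ by
\be
G_t(v;w)\equiv(\cosh t+v\sinh t)^{-\ka-1}\exp\Big[w\,\frac{\sinh t+v\cosh t}{\cosh t+v\sinh t}\Big]
=\sum_{j\geq0}\frac{\sqrt{h_j}}{j!}\,v^j\psi_j^t(w).
\label{G}
\ee
Then $\psi^0_j=\phi_j$. For $v=\tanh y$ we have $G_t=[\cosh y/\cosh(t+y)]^{\ka+1}\e^{w\tanh(t+y)}$. From this form one reads off $\partial_tG_t=JG_t=[(1-v^2)\partial_v-(\ka+1)v]G_t$. Moreover $\langle\e^{vw},\e^{v'w}\rangle=\ka!(1-\bar vv')^{-\ka-1}$, so the scalar product of $G_{t'}$ and $G_t$ depends on $t,t'$ only through $t-t'$. Comparing coefficients gives
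\be
\partial_t\psi^t_j=J\psi^t_j=b_{j+1}\psi^t_{j+1}-b_j\psi^t_{j-1},\qquad
\langle\psi_k^{t'},\psi_j^t\rangle=\langle\phi_k,\psi_j^{t-t'}\rangle .
\label{flow}
\ee
The $\psi_j^t$ are thus orthonormal. They are complete, since $\sum_j\langle\phi_k,\psi^t_j\rangle^2=\|\psi_k^{-t}\|^2=1$. We take $t=-\ln\mu$, so that $\tanh t=\tau$. Then the generating function of the Laguerre polynomials gives
\be
\psi_j^t(w)=(1-\tau^2)^{\frac{\ka+1}2}(-\tau)^j\frac{j!}{\sqrt{h_j}}\,\e^{\tau w}L_j^{(\ka)}\Big(\frac{1-\tau^2}\tau w\Big),
\label{psi}
\ee
which are the functions of \cite{James}. We may therefore use $\Psi=(\psi^t_0,\ldots,\psi^t_{L-1})$ in Eq.~(\ref{Kdef}). With this choice $\Psi^T\Psi=1$ and $\Psi^TJ\Psi=J_L$, the leading $L\times L$ block of $J$. Writing $u\wedge u'=u\otimes u'-u'\otimes u$ and dropping the label $t$, we find
\be
\cK=\sum_{j<N}\psi_j\otimes\psi_j\quad(\beta=2),\qquad
\cK=\sum_{j<N}\eta_j\wedge\psi_{2j+1}\quad(\beta=4),\qquad
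\eta_j\equiv\sum_{l=0}^j\frac{\psi_{2l}}{b_{2l+1}}\prod_{i=l+1}^j\frac{b_{2i}}{b_{2i+1}}\ ,
\label{Ksum}
\ee
because $J\eta_j=\psi_{2j+1}$. In particular all entries of $J_L^{-1}$ have modulus at most $1$. By Eq.~(\ref{flow}) the derivatives of these sums telescope,
\be
\partial_t\cK=b_L(\psi_L\otimes\psi_{L-1}+\psi_{L-1}\otimes\psi_L)\quad(\beta=2),\qquad
\partial_t\cK=b_L\,\eta_{N-1}\wedge\psi_L=b_Lb_{L+1}\,\eta_{N-1}\wedge\eta_N\quad(\beta=4).
\label{dK}
\ee

We integrate Eq.~(\ref{dK}) and $\partial_t\eta_j=\psi_{2j+1}$ from $t$ to $\infty$, where all $\psi_j(w)$ vanish. In the integrals we put $\tanh t'=\e^{-\eps x/2}$ with $\eps=1/n$. Then $0<x<c$ and $dt'=-dx/(2X)$, where $X=X(x)\equiv\frac2\eps\sinh\frac{\eps x}2$. For $j=n+a-\frac{\ka+1}2$, Eq.~(\ref{psi}) becomes $\psi_j^{t'}=(-1)^j\frac{\sqrt{h_j}}{j!}(\eps X)^{(\ka+1)/2}M_a$, with
\bea
M_a(x;w)&\equiv&\frac1{\ka!}\exp\Big[-\frac{(1+a\eps)x}2+w\e^{-\eps x/2}\Big]\,
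{}_1F_1\Big(\frac{\ka+1}2-\frac1\eps-a;\,\ka+1;\,\eps Xw\Big)\nn\\
&=&\exp\Big[-\frac{(1+a\eps)x}2+w\e^{-\eps x/2}\Big]\sum_{l\geq0}\frac{(-Xw)^l}{h_l}
\prod_{i=0}^{l-1}\Big[1+\eps\Big(a-i-\frac{\ka+1}2\Big)\Big].
\label{M}
\eea
Let $I_a(x)\equiv\int_0^xdy\,X(y)^{(\ka-1)/2}M_a(y)$ and $\pi_l\equiv\prod_{i=0}^{l-1}[1+(i-d/2)\eps]=\eps^lL(L+1)\cdots(L+l-1)$. The result is
\bea
\beta=2:\quad\cK&=&\frac{\pi_{d+1}}2\int_0^cdx\,X^\ka\big(M_{1/2}\otimes M_{-1/2}+M_{-1/2}\otimes M_{1/2}\big),
\label{K2}\\
\beta=4:\quad\cK&=&\frac{\pi_d}4\int_0^cdx\,X^{\frac{\ka-1}2}M_0\wedge I_{-1}
\ =\ \frac{\pi_{d+1}}{8\eps}\int_0^c\frac{dx}X\,I_1\wedge I_{-1}\ .
\label{K4}
\eea

At fixed $c<\infty$ these expressions are entire in $w,w'$ and analytic in $\eps$ for $|\eps|c<1$. The last one is regular at $\eps=0$ because $I_1=I_{-1}$ there. The two forms in Eq.~(\ref{K4}) agree at all the points $\eps=1/n$, and hence identically. Kummer's transformation shows that $\eps\to-\eps$ takes $M_a$ to $M_{-a}$, while $X$ and $\pi_{d+1}$ are even. Therefore {\it $\cK$ is even in $\eps$ in both classes}. At $\eps=0$ we have $x^{\ka/2}M_a=\sum_k\ell_k(x)\phi_k(w)$, and the kernel reduces to Eq.~(\ref{Klim}).

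\medskip
6. {\it Three estimates.}
Below, $C$ and $\delta$ are positive constants that depend only on $\beta,\nu,p$ and may change from line to line. We assume $\La\geq\La_0$, with $\La_0$ a sufficiently large constant of the same kind. Let $D_\La$ be the disc
\be
|w|\leq R\equiv\La+\La^2/c\ ,
\ee
or its upper half for $\beta=4$.

We need two preliminary bounds. Since $\mu^2=\tanh(c/4n)$,
\be
N\mu^2\geq\delta\min(c,N).
\label{Nmu}
\ee
Next, let $t$ be real and $\lambda=1+\e^{-2|t|}/6$. On $|v|=\frac12$ the coefficient of $w$ in the exponent of Eq.~(\ref{G}) has modulus at most $1-\e^{-2|t|}/3$, and the prefactor is at most $C\e^{-(\ka+1)|t|}$. Hence $\|G_t(v;\lambda\,\cdot)\|\leq C$, and Cauchy's formula gives
\be
\sum_{k\geq0}\big(1+\e^{-2|t|}/6\big)^{2k}\langle\phi_k,\psi_j^t\rangle^2\leq C\,4^j .
\label{decay}
\ee

\noindent{\bf Lemma 1.} {\it If $\La\leq N$, then for every $0<\mu\leq1$ the probability that $D_\La$ contains fewer than $p$ eigenvalues is at most $N^C\e^{-\delta\La^2}$.}

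\medskip
\noindent{\it Proof.}
Put $m=\lfloor R/8\rfloor$ and $u=\e^{-\La/2}$. The variable $2r_k$ is bounded by the sum of its two gamma variables. For $k\leq m$ this gives $1-q_k(R)\leq2^{2k+\ka+2}\e^{-R}\leq u$. Let ${\cal N}$ be the number of $k_i\leq m$. By Theorem 1 the probability in question is at most $N^pu^{-p}\,\E u^{\cal N}$. Let $\Pi$ project onto $\phi_0,\ldots,\phi_m$ and put $Y_0=\Psi^T\Pi\Psi$. Eq.~(\ref{gen}) gives
\be
(\E u^{\cal N})^\theta=\det[1-(1-u)Y],\qquad
Y=Y_0\quad(\beta=2),\qquad Y=J_L^{-1}\Psi^T\Pi J\Pi\Psi\quad(\beta=4).
\ee

For $\beta=4$ both $\Pi J\Pi-J\Pi$ and $\Psi^TJ-J_L\Psi^T$ have rank one. So $Y-Y_0$ has rank at most two. To bound $\|Y\|$, write $\Psi^T\Pi J\Pi\Psi=\Psi^TJ\Pi\Psi+Z$, with $Z$ of rank at most one. The first term on the right has norm at most $\|J\Psi\|\leq2b_L$. The left side is antisymmetric, so the symmetric part of $Z$ obeys the same bound. The norm of a real matrix of rank one is at most twice that of its symmetric part. Thus $\|Y\|\leq6Lb_L$, for all $m$ and $\mu$.

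We now show that $Y_0$ has many eigenvalues close to $1$. By Eq.~(\ref{Nmu}) there is a constant $\delta_1>0$ such that $m\geq\delta_1\La$, $L\geq\delta_1\La$ and $mL\e^{-2t}\geq\delta_1^2\La^2$. We can therefore choose $t_0\in[0,t]$ with
\be
m\,\e^{-2t_0}\geq\delta_1\La,\qquad L\,\e^{-2(t-t_0)}\geq\delta_1\La .
\ee
Let $\chi$ be a unit vector in the span of the $\psi_j^{t_0}$ with $j<j_0$. By Eqs.~(\ref{flow}) and (\ref{decay}), both $\|(1-\Pi)\chi\|$ and $\|(1-\Psi\Psi^T)\chi\|$ are at most $C2^{j_0}\e^{-\delta_1\La/7}$. For $j_0=\lfloor\delta_1\La/10\rfloor$ this is at most $\e^{-\delta\La}$. By the min-max principle $Y_0$ has $j_0$ eigenvalues above $1-\e^{-\delta\La}$.

All singular values of $1-(1-u)Y_0$ are thus at most $1$, and $j_0$ of them are at most $u+\e^{-\delta\La}$. A perturbation of rank two shifts singular values by at most two places. Hence
\be
|\det[1-(1-u)Y]|\leq(1+\|Y\|)^2\big(u+\e^{-\delta\La}\big)^{j_0-2}\leq N^C\e^{-\delta\La^2},
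\ee
which also absorbs the factor $N^pu^{-p}$.
\eop

For complex $\eps$ there is no positivity, and we estimate absolute values. Let $0<c\leq\La^2$ and
\be
A(w)\equiv\max_{0\leq x\leq c}\exp\big[-x/2+2\sqrt x\,|\im\sqrt w|\big]\ \geq1 .
\ee
We claim that for all complex $|\eps|\leq\La^{-4}$ the kernels (\ref{K2}) and (\ref{K4}) satisfy
\be
|\cK(w,w')|\leq C\,c^{\ka+1}\e^{\re(w+w')}A(w)A(w'),\qquad|w|,|w'|\leq2R .
\label{Kbound}
\ee
To see this, use the representation
\be
\frac1{\ka!}\,{}_1F_1(\gamma;\ka+1;y)=\oint\frac{d\zeta}{2\pi i}\,\frac{\e^\zeta}{\zeta^{\ka+1}}\Big(1-\frac y\zeta\Big)^{-\gamma}
\ee
in Eq.~(\ref{M}), on the circle $|\zeta|=1+\sqrt{x|w|}$. As $x\leq\La^2$ and $x|w|\leq4\La^3$, we have $|y/\zeta|<\frac12$, and the last factor equals $\exp[-xw/\zeta+O(1)]$. On this circle $\re(\zeta-xw/\zeta)\leq2\sqrt x\,|\im\sqrt w|+2$. The exponential in Eq.~(\ref{M}) equals $\exp[w-x/2+O(1)]$. So $|M_a|\leq C\e^{\re w}A(w)$ for $|a|\leq1$. Since $X/x$ is close to $1$, Eq.~(\ref{K2}) and the first form of Eq.~(\ref{K4}) give Eq.~(\ref{Kbound}).

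Given any entire kernel, antisymmetric if $\beta=4$, define $\rho_l$ by Eq.~(\ref{rho}). Let $\cP[\cK]$ be the complex measure on finite configurations in $D_\La$ whose density on $l$-point configurations is $\sum_{j\geq0}\frac{(-1)^j}{j!}\int_{D_\La^j}\rho_{l+j}$. For the kernel of a finite ensemble this is the law of the eigenvalues in $D_\La$. We write $\|\cdot\|$ also for the total variation norm.

\medskip
\noindent{\bf Lemma 2.} {\it If $0<c\leq\La^2$ and $\cK$ obeys Eq.~(\ref{Kbound}), then
\be
\|\cP[\cK]\|\ \leq\ \sum_{l\geq0}\frac{2^l}{l!}\int_{D_\La^l}|\rho_l|\ \leq\ \e^{C\La\ln\La}.
\label{growth}
\ee
The series has an integrable majorant that is the same for all such kernels.}

\medskip
\noindent{\it Proof.}
The first inequality is immediate. Put $\hat c=\min(c,1)$, so that $c/\hat c\leq\La^2$ and $1\leq\hat cR\leq2\La^2$. Define
\be
\hat\cK\equiv\hat c^{-\ka-1}\e^{-w-w'}\cK,\qquad
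d\sigma\equiv\hat c^{\ka+\theta}|w-\bar w|^{\beta-2}\,\e^{2\re w}\omega(w)\,d^2w .
\ee
Then $|\rho_l|\prod_ad^2w_a=|\det H|^{1/\theta}\prod_ad\sigma(w_a)$, with a matrix $H$ of size $\theta l$. For $\beta=2$ it is $H_{ab}=\hat\cK(w_a,\bar w_b)$. For $\beta=4$ each point contributes two functionals, $f\mapsto f(w_a)$ and $f\mapsto[f(w_a)-f(\bar w_a)]/[\hat c(w_a-\bar w_a)]$, and $H$ is obtained by applying these to both arguments of $\hat\cK$.

On the segment from $w$ to $\bar w$ the function $A$ is at most $A(w)$. A displacement by $1/c$ changes it by a factor of at most $\e^2$, and $R+1/c\leq2R$. Cauchy's estimate therefore bounds the entries of $H$ belonging to $w_a,w_b$ by $\La^CA(w_a)A(w_b)$. By Hadamard's inequality
\be
|\det H|^{1/\theta}\leq(2l)^{l/2}\La^{Cl}\prod_aA(w_a)^2 .
\label{had1}
\ee
For $w=r\e^{i\varphi}$ put $y=|\im\sqrt w|=\sqrt r\,|\sin(\varphi/2)|$. Then $A^2\e^{2\re w-2r}=\exp[-(2y-\sqrt c)_+^2]$ and $|w-\bar w|^2\leq16ry^2$. For $r\geq1$ we have $\omega\e^{2r}\leq Cr^{\ka-1/2}$, and the angular integral of $(1+y^2)\exp[-(2y-\sqrt c)_+^2]$ is at most $C(1+c)^{3/2}r^{-1/2}$. The region $r<1$ contributes a constant. Hence
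\be
\int_{D_\La}A^2d\sigma\leq C(1+c)^{3/2}(\hat cR)^{\ka+\theta}\leq\La^C .
\label{mass}
\ee

For large $l$ we need a second bound. On $|w|\leq2R$ we have $\ln A\leq\min(4R,2\sqrt{2cR})\leq C\La$. Expand $\hat\cK=\sum_i(w/R)^i\hat\cK_i(w')$. The functionals above are bounded by $\e^{C\La}2^{-i}$ on $\hat\cK_i$, and by $1+i$ on $(w/R)^i$. Insert the expansion in every row of $H$. Only terms with distinct indices $i$ survive, and their indices sum to at least $\theta l(\theta l-1)/2$. Using half of each exponent in $2^{-i}$ to perform the sums, we get
\be
|\det H|^{1/\theta}\leq(2l)^{l/2}\e^{C\La l}\,2^{-l(l-1)/4}.
\label{had2}
\ee
By Eqs.~(\ref{mass}) and (\ref{had2}), the terms of Eq.~(\ref{growth}) with $l>C_1\La$ have a bounded sum if the constant $C_1$ is large. By Eqs.~(\ref{had1}) and (\ref{mass}) the others sum to at most $\e^{C\La\ln\La}$.
\eop

Two consequences follow by dominated convergence. If kernels obeying Eq.~(\ref{Kbound}) depend analytically on a parameter, so does $\cP[\cK]$, in norm. Also, locally uniform convergence of kernels implies convergence in total variation on every bounded set, because the lemma holds with any constant in Eq.~(\ref{Kbound}).

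\medskip
\noindent{\bf Lemma 3.} {\it If $\La^2\leq\min(c,N)$ and $N\leq\La^5$, then the law of the eigenvalues in $|w|\leq\La+1$ is within $\e^{-\delta\La^2}$ of that of $\cX_\infty$ in total variation.}

\medskip
\noindent{\it Proof.}
We have $\langle\phi_k,\psi_j^t\rangle=\langle\phi_j,\psi_k^{-t}\rangle$ and $|\phi_k(w)|\leq|w|^k/k!$. So Eq.~(\ref{decay}) gives $|\psi_j^t(w)|\leq C\e^{2|w|-j\mu^2/7}$. At fixed $\mu$ the sums (\ref{Ksum}) therefore converge as $N\to\infty$, and their derivatives (\ref{dK}) tend to zero, locally uniformly in $t$. The limit is independent of $\mu$, so it is the kernel $\cK^\infty$ of $\cX_\infty$. With Eq.~(\ref{Nmu}) we obtain
\be
|\cK-\cK^\infty|\leq C\mu^{-4}\e^{2|w|+2|w'|-N\mu^2/7}\leq\e^{-2\delta_2\La^2},\qquad|w|,|w'|\leq2\La+2,
\label{close}
\ee
for a constant $\delta_2>0$.

Now use Eq.~(\ref{Kbound}) and Lemma 2 with $\La^2$ in place of $c$, so that $R=\La+1$. An ensemble with $c=\La^2$ and $8\La^4\leq n\leq9\La^4$ obeys both Eq.~(\ref{Kbound}) and Eq.~(\ref{close}). Hence $\cK^\infty$ obeys Eq.~(\ref{Kbound}), and so does $\cK^\infty+\zeta(\cK-\cK^\infty)$ for $|\zeta|\leq\e^{\delta_2\La^2}$. Schwarz's lemma in $\zeta$ gives $\|\cP[\cK]-\cP[\cK^\infty]\|\leq2\e^{C\La\ln\La-\delta_2\La^2}$.
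\eop

7. {\it Proof of the large-$N$ results.}
We first record the density of the smallest point near the origin. It is given by the Fredholm expansion \cite{AD,ABSW}
\be
P(w)=\sum_{l\geq0}\frac{(-1)^l}{l!}\int_{|w_a|<|w|}\rho_{l+1}(w,w_1,\ldots,w_l)
=\omega(w)|w-\bar w|^{\beta-2}\big[a_0+a_1\re w+o(|w|)\big].
\label{origin}
\ee
By Eq.~(\ref{had1}) only $l=0$ contributes to this order, uniformly for small complex $\eps$ at fixed $c$. The numbers $a_0,a_1$ are fixed positive multiples of $\cK_{00},\cK_{01}$ for $\beta=2$, and of $\cK_{01},\cK_{02}$ for $\beta=4$.

\medskip
\noindent{\it Proof of Theorem 2.}
In the stated limit $\eps\to0$, and the $c$ of Eq.~(\ref{dict}) tends to $\beta\alpha^2$. The kernels (\ref{K2}) and (\ref{K4}) converge locally uniformly to the one with coefficients (\ref{Klim}). This gives the process $\cX_\alpha$. By Eq.~(\ref{gen}) the law of $\{k_i\}\cap[0,m]$ converges for each $m$, which defines ${\cal S}$.

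Let $0\leq f\leq1$ be a radial function equal to $1$ for $|w|>R$. By Theorem 1, $\E\prod_jf(|w_j|)=\E\prod_if_{k_i}$. Omitting the factors with $k_i>m$ increases the right side by at most $\sum_{k>m}q_k(R)$, for every $N$. Letting $N\to\infty$ and then $m\to\infty$ identifies the law of the moduli. Taking $f=1-\xi$ on the disc and keeping $m$ fixed gives Eq.~(\ref{exact}).

For the last statement it suffices to show $a_1>0$. For $\beta=2$, $\cK_{01}$ is a positive multiple of $c^{\ka+1}\e^{-c}$. For $\beta=4$, $\cK_{02}$ is a positive multiple of
\be
\int_{0<y<x<c}dx\,dy\,(\ka+2-s)(x-y)(xy)^{\frac{\ka-1}2}\e^{-s},\qquad s=\frac{x+y}2\ .
\ee
At fixed $y/x$ we integrate $(\ka+2-s)s^{\ka+1}\e^{-s}=\partial_s(s^{\ka+2}\e^{-s})$ from $0$ to a finite value, and the result is positive.
\eop

\noindent{\it Proof of Theorem 3.}
We begin with the interpolation step. Call {\it nodes} the numbers $1/n'$ with $n'=\theta N'+d/2$, $N'$ an integer and $8\La^4\leq n'\leq9\La^4$. Let $F(\eps)$ be an even analytic function on $|\eps|\leq\La^{-4}$ with values in a Banach space. Suppose that $\|F\|\leq\e^{C\La\ln\La}$ there, and that $\|F\|\leq\e^{-\delta\La^2}$ at the nodes. We claim that
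\be
\|F(\eps)\|\leq\e^{-\La},\qquad\|F(\eps)-F(0)\|\leq128\,\La^8\e^{-\La}|\eps|^2\qquad\mbox{for }|\eps|\leq\La^{-4}/8 .
\label{interp}
\ee
Interpolate $F$ at $j_1=\lceil\La^{3/2}\rceil$ nodes. They are at least $\La^{-8}/81$ apart, so the Lagrange polynomial has norm at most $j_1(21\La^4)^{j_1}\e^{-\delta\La^2}$. Hermite's contour integral over $|\eps|=\La^{-4}$ bounds the remainder by $2(2/7)^{j_1}\e^{C\La\ln\La}$. This proves the first inequality. The second follows from Schwarz's lemma in the variable $\eps^2$.

Fix $c<\infty$, and put $\La_*=\max(\La_0,\sqrt c)$ and $\La_i=2^{i-1}\La_*$ for $i\geq1$. Let $\cP^i_\eps$ be the measure on $D_{\La_i}$ built from Eq.~(\ref{K2}) or (\ref{K4}). It is even and analytic for $|\eps|\leq\La_i^{-4}$, and it obeys Eq.~(\ref{growth}). At $\eps=0$ it is the law of $\cX_\alpha$. At a node it is the law of the ensemble of size $N'$ that has the same value of $c$.

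For $i\geq2$ let $B_i$ be the event that $D_{\La_i}$ contains at least $p$ points and $D_{\La_{i-1}}$ does not. By Lemma 1, the restriction of $\cP^i_\eps$ to $B_i$ satisfies the hypotheses of Eq.~(\ref{interp}) with $\La=\La_i$.

Let $B_1$ be the event that $D_{\La_*}$ contains at least $p$ points. If $c\leq\La_0^2$, Schwarz's lemma alone gives $\|\cP^1_\eps-\cP^1_0\|\leq C|\eps|^2$. If $c>\La_0^2$, then by Lemma 3 we may apply Eq.~(\ref{interp}) to $\cP^1_\eps-\cP[\cK^\infty]$ with $\La=\sqrt c$. This gives the same bound for $|\eps|\leq\La_*^{-4}/8$, and in addition
\be
\|\cP^1_0-\cP[\cK^\infty]\|\leq\e^{-\sqrt c}\qquad\mbox{on }|w|\leq\sqrt c+1 .
\label{iso}
\ee

We now take the given $N$ and $\mu$. We may assume that $N$ is large, by increasing $C$. There are two cases.

Suppose first that $n\geq8\La_*^4$. Let $i_*$ be the last index with $n\geq8\La_{i_*}^4$. The events $B_i$ are disjoint, and on $B_i$ the $p$ smallest points are determined by the configuration in $D_{\La_i}$. On $B_1\cup\cdots\cup B_{i_*}$ the two laws therefore differ by at most
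\be
\frac C{n^2}\Big(1+\sum_{i\geq2}\La_i^8\e^{-\La_i}\Big)\leq\frac C{N^2}\ .
\ee
Since $\La_{i_*}$ is of order $N^{1/4}$, Lemma 1 shows that the complement of this union has probability at most $C/N^2$ in the finite ensemble. Both laws have total mass $1$, so the same holds for $\cX_\alpha$.

Suppose instead that $n<8\La_*^4$ or $c=\infty$, and put $\La=(n/8)^{1/4}$. As $N$ is large we have $c>\La^2$. On $|w|\leq\La+1$ the finite ensemble is within $\e^{-\delta\La^2}$ of $\cX_\infty$ by Lemma 3, and $\cX_\alpha$ is within $\e^{-\La}$ of $\cX_\infty$ by Eq.~(\ref{iso}). This disc contains $D_\La$. By Lemma 1 it contains $p$ eigenvalues except with probability $N^C\e^{-\delta\La^2}$. All three errors are $O(N^{-2})$. This proves the upper bound. Letting $N\to\infty$ also shows that $\cX_\alpha$ has at least $p$ points almost surely.

For the lower bound it suffices to consider the smallest point. At fixed $c$, the series (\ref{origin}) is an even analytic function of $\eps$ with values in $L^1(D_{\La_*})$. Its $\eps^2$ coefficient is non-zero whenever that of $\cK_{01}$ is, and the distance is then at least a constant times $n^{-2}$ for large $n$.

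For $\beta=2$, Eq.~(\ref{flow}) gives $\partial_t\cK_{00}=-2b_1\cK_{01}$. With Eq.~(\ref{K2}) this yields
\be
\cK_{01}=\frac{\pi_{d+1}X(c)^{\ka+1}\e^{-c}}{\sqrt{h_0h_1}}
=\frac{c^{\ka+1}\e^{-c}}{\sqrt{h_0h_1}}\Big[1+\frac{\ka+1}{24}\big(c^2-\ka(\ka+2)\big)\eps^2+O(\eps^4)\Big].
\ee
For $\beta=4$, Eq.~(\ref{M}) shows that the ratio of the coefficients of $w$ and $1$ in $I_a(x)$ is $1-(1+a\eps)x/(\ka+3)+O(x^2)$. By the second form of Eq.~(\ref{K4}), $\cK_{01}$ is then a positive constant times $\pi_{d+1}c^{\ka+2}[1+O(c)]$, uniformly for small complex $\eps$. Here $\pi_{d+1}=1-d(d+1)(d+2)\eps^2/24+\ldots$ with $d\geq1$. In both classes the $\eps^2$ coefficient is non-zero for all small $c>0$.
\eop

8. {\it Conclusions.}
In the Gaussian chiral ensembles with $\beta=2$ and $4$, the chemical potential and the quark masses act on the rescaled moduli only through a discrete Coulomb gas. In the quenched case this gives the radial distribution of every individual eigenvalue at intermediate non-Hermiticity, including the symplectic class used for the lattice data in \cite{ABPS}. With the identification (\ref{dict}), the quenched surmise of size $N$ has an error $O(N^{-2})$ at fixed $\nu$, uniformly from almost Hermitian to maximally non-Hermitian matrices.

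We have not computed the constant in Theorem 3 or its growth with $\nu$, so that theorem does not assign a number to the error at $N=2$. For the radial distributions this error can be evaluated to any accuracy from Eqs.~(\ref{meixner}) and (\ref{exact}). The class $\beta=1$ \cite{APSo} is not covered. Its real eigenvalues and its non-radial weight obstruct the angular integration behind Theorem 1.

\end{document}
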